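# When Does Nonnegative Orthogonal Matching Pursuit Stop?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Kung (2014) encode an image patch by splitting it into positive and negative parts and running nonnegative orthogonal matching pursuit (NOMP). They observed that this encoder stops by itself, and that its codes become more stable as the sparsity budget grows. We determine when it stops. For a sign-split Gaussian dictionary of $n$ atoms, and a noisy $d$-dimensional patch built from $r$ of them, the number of spurious atoms selected is zero, asymptotic to $2(r+\pi-1)\log n$, or asymptotic to $A\sqrt{2d\log(n/\sqrt d)}$. One explicit number decides the case, and the constant $A$ is also explicit. In the third case NOMP is asymptotically a soft-threshold encoder that tunes its own threshold. For patches independent of the dictionary, we deduce a closed formula for the correlation between the codes of nearby patches, which increases strictly with the budget up to the stopping time.

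## 1. Introduction

A greedy sparse encoder is normally told how many atoms to use. Without a budget, orthogonal matching pursuit (OMP) continues until it has fitted the whole input, noise included. Nonnegative coefficients alone do not prevent this. With high probability, $3d$ Gaussian atoms positively span $\mathbb R^d$ (Wendel, 1962), and NOMP then needs at least $d$ rounds on a generic input.

The encoder of Lin and Kung (2014) behaves differently. It maps a patch $v$ to $S(v)=(v_+,v_-)\in\mathbb R^{2d}_{\ge0}$ and uses a nonnegative dictionary. In their experiments, the error that noise causes in the code falls as the budget increases, which they attribute to early termination. Their stability theorem does not cover this effect. It assumes an exactly $k$-sparse clean input and $\mu k<1$, where $\mu$ is the coherence. Independent sign-split Gaussian atoms have correlation about $1/\pi$, so for them the theorem ends at $k=3$.

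We ask how many rounds this encoder runs when left alone, and what it computes. For random dictionaries we obtain three results:

- **The stopping time has a phase transition** (Theorem 1). On one side, NOMP selects no spurious atom, even when noise carries most of the energy. At the transition, it selects $(2+o(1))(r+\pi-1)\log n$ of them. On the other side, it obeys a square-root law. For example, a patch independent of the dictionary takes about $1.81\sqrt{d\log(n/\sqrt d)}$ rounds.
- **In the square-root regime, NOMP is a soft-threshold encoder** (Theorem 2). Lin and Kung treat these as competing methods. For a patch independent of the dictionary, one matrix-vector product and a sort reproduce the NOMP code with vanishing relative error.
- **Stability increases with the budget** (Theorem 3). As a function of the perturbation size, the correlation between two codes has a cusp at zero. The cusp disappears exactly when the budget reaches the stopping time.

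## 2. Related Work

Recovery guarantees for nonnegative pursuit (Bruckstein et al., 2008; Lin & Kung, 2014; Nguyen et al., 2021) concern the first $k$ rounds on a $k$-sparse signal. Under restricted isometry, OMP recovers such a signal in $O(k)$ rounds (Zhang, 2011), and in nearly $k$ rounds under further assumptions (Livshitz & Temlyakov, 2014). In our problem the number of rounds is governed by the noise and is far larger than the sparsity of the signal. The related Lawson–Hanson algorithm, which may discard atoms and reselect them, takes exponentially many rounds in the worst case (Disser & Mosis, 2026).

The closest work is that of Slawski and Hein (2013); see also Meinshausen (2013). They show that positively correlated atoms give nonnegative least squares (NNLS) an implicit $\ell_1$ penalty. We use this idea, as well as their device of projecting out the true atoms. Their Proposition 2 describes the size of the NNLS support through order statistics when all pairs of atoms have exactly the same correlation. Such a dictionary cannot be overcomplete. For overcomplete designs, their Theorem 4 bounds the support by the dimension minus one, and they discuss a much smaller support as a hypothesis. Theorem 1(b) gives the exact asymptotic size in their noise model, for dictionaries that may be superpolynomially overcomplete. It also counts the greedy rounds, which include atoms whose coefficients later vanish.

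The limiting encoder in Theorem 2 is known as sparsemax (Martins & Astudillo, 2016), and its budgeted form is the sparse simplex projection of Kyrillidis et al. (2013). The scaling in Theorem 3, and the first term of its formula, come from the theory of bivariate Gaussian extremes (Hüsler & Reiss, 1989).

## 3. Encoding without a Sparsity Budget

### 3.1. Nonnegative OMP

Let $D$ have unit columns $a_1,\dots,a_n$, and let $x$ be the input. NOMP starts from $z^0=0$ and $\Lambda_0=\emptyset$, and repeats two steps.

1. Find an index $i$ that maximizes the correlation $\langle a_i,x-Dz^l\rangle$. Stop if the maximum is not positive.
2. Put $\Lambda_{l+1}=\Lambda_l\cup\{i\}$, and let $z^{l+1}$ minimize $\|x-Dz\|$ over $z\ge0$ supported on $\Lambda_{l+1}$.

A selected atom has nonpositive correlation in all later rounds, so no atom is selected twice. Let $T$ be the number of atoms selected before stopping, and put $z^l=z^T$ and $\Lambda_l=\Lambda_T$ for $l>T$. Then $z^k$ is the code with budget $k$, and $z^T$ solves NNLS over the whole dictionary. The algorithm applies to any convex quadratic $F$, with $-\frac12\nabla F$ as the vector of correlations.

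### 3.2. A Random Model of the Encoder

Let $g_0,g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $a_i=S(g_i)/\|g_i\|$ for $i\ge1$. This idealizes the dictionary of randomly sampled whitened patches that Lin and Kung test alongside K-means. We assume throughout that
$$d\to\infty,\qquad d\le n\le \exp(d^{0.3}).$$

Fix $r\ge0$. We call $a_1,\dots,a_r$ *signal atoms* and the others *background atoms*. Put $q=1-1/\pi$. We consider two kinds of input.

**Noise before splitting.** Fix $c_0,\dots,c_r>0$ with $\sum_jc_j^2=1$, and let
$$x=d^{-1/2}S(c_0g_0+c_1g_1+\dots+c_rg_r).$$
For standard normals $G,G'$ with correlation $c$, the arc-cosine formula (Cho & Saul, 2009) gives
$$\mathbb E\langle S(G),S(G')\rangle=\kappa(c):=\frac{\sqrt{1-c^2}+c(\pi-\arccos c)}{\pi}.$$
Define $w_j=(\kappa(c_j)-1/\pi)/q\in(0,1)$ for $1\le j\le r$.

**Noise after splitting.** Fix $\nu>0$ and $w_1,\dots,w_r>0$, with $r\ge1$. Let $x$ be $\sum_jw_ja_j$ plus independent $N(0,\nu^2I/2d)$ noise. Rescaling $x$ does not change the selections, so we normalize $\sum_jw_j=1$.

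In both cases, put $W=\sum_{j=1}^rw_j$ and $w_i=0$ for $i>r$. We write $N$ for a standard normal variable, $\varphi$ for its density and $\bar\Phi$ for its upper tail. Limits of random quantities are in probability, and "whp" means with probability tending to one.

### 3.3. Greedy Selection among Nearly Equiangular Atoms

Sign-split atoms share a large common component and are otherwise nearly orthogonal. Fitting the common component fixes the sum of the coefficients. Each new atom must therefore take weight from the earlier ones, and NOMP stops when no remaining atom scores well enough to do so.

The next lemma makes this precise, and is deterministic. The difficulty is that restricted isometry controls the interference between atoms only in $\ell_2$, while the greedy rule could pick a badly perturbed atom in every round. We show that one small exceptional set serves for all the relevant rounds.

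For $0<\alpha\le1$, define
$$f_\alpha(u)=(u+\log\alpha+1/\alpha-1)\,\mathbf 1\{u>-\log\alpha\}.$$
In particular, $f_1(u)=u_+$.

**Lemma 1.** *Consider a sequence of convex quadratics*
$$F(\zeta)=\beta(\langle p,\zeta\rangle-K')^2+\zeta^{\mathsf T}(I+E)\zeta-2\langle U,\zeta\rangle, \tag{1}$$
*with $E$ symmetric, and numbers $K\to\infty$ such that:*

- *(A1) $\beta$ has a positive finite limit, $K'/K\to1$, and $\max_i|p_i-1|\to0$.*
- *(A2) Principal submatrices of $E$ of order at most $4K$ have norm at most $\delta>0$, where $\delta\log K\to0$.*
- *(A3) $\#\{i:U_i>u\}/K\to e^{-u}$ for every real $u$, and $\sum_i(U_i)_+^3=O(K)$.*

*Then NOMP on $F$ satisfies $T/K\to1$ and $\|\zeta^T\|_0/K\to1$, and $\zeta^T$ is eventually the only nonnegative minimizer. If $\min(k/K,1)\to\alpha>0$, then*
$$\sum_i\big(\zeta^k_i-f_\alpha(U_i)\big)^2=o(K). \tag{2}$$

*Proof.* Write $F_l=F(\zeta^l)$ and $\theta_l=\beta(\langle p,\zeta^l\rangle-K')$. The correlations are
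$$\Gamma^l=U-\theta_lp-\zeta^l-E\zeta^l.$$
Optimality on $\Lambda_l$ gives $\Gamma_i^l\le0$ for $i\in\Lambda_l$, and $\Gamma^l_i\zeta^l_i=0$ for all $i$. Hence
$$\zeta_i^l=\big(U_i-\theta_lp_i-(E\zeta^l)_i\big)_+\qquad(i\in\Lambda_l). \tag{3}$$
Fix $0<\epsilon<1$, and put $l_0=\lceil\epsilon K\rceil$ and $M=\lfloor2K\rfloor$. Implied constants may depend on $\epsilon$.

*Step 1: bounds along the path.* We begin with the standard rate argument for fully corrective greedy methods (Shalev-Shwartz et al., 2010). Let $\zeta^*$ be constant on $\{U_i>0\}$ and zero elsewhere, with $\langle p,\zeta^*\rangle=K'$. For large $K$, both $F(\zeta^*)$ and $\|\zeta^*\|_1$ are at most $2K$. By convexity,
$$\Delta_l:=F_l-F(\zeta^*)\le2\langle\Gamma^l,\zeta^*\rangle\le4K\max_i(\Gamma^l_i)_+.$$
The Hessian has bounded diagonal. Optimizing only the newly selected coordinate therefore gives $\Delta_{l+1}\le\Delta_l-c\Delta_l^2/K^2$ whenever $\Delta_l>0$, for a constant $c>0$. It follows that $\Delta_l\le K^2/(cl)$, so $F_l\le O(K)$ for $l\ge l_0$.

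On the other hand, $\langle U,\zeta^l\rangle\le\|U_+\|\,\|\zeta^l\|$ and $\|U_+\|^2=O(K)$. By (A2),
$$F_l\ge\theta_l^2/\beta+\tfrac12\|\zeta^l\|^2-O(K)\qquad(l\le M).$$
Thus, uniformly for $l_0\le l\le M$,
$$|F_l|+\theta_l^2+\|\zeta^l\|^2=O(K),\qquad \|\zeta^l\|_1=(1+o(1))K. \tag{4}$$
Substituting in (1) gives $|\langle U,\zeta^l\rangle|=O(K)$. The identity $\langle\Gamma^l,\zeta^l\rangle=0$ then improves the bound on $\theta_l$ to $\theta_l=O(1)$.

*Step 2: one exceptional set.* For $l\le l'\le M$, we have $\langle\Gamma^{l'},\zeta^l-\zeta^{l'}\rangle\le0$, since $\Lambda_l\subset\Lambda_{l'}$. Expanding $F$ at $\zeta^{l'}$ gives
$$F_l-F_{l'}\ge(1-\delta)\|\zeta^l-\zeta^{l'}\|^2.$$
For any set $J$ of at most $M$ indices, (A2) now implies
$$\|(E\zeta^l-E\zeta^{l'})_J\|^2\le2\delta^2(F_l-F_{l'}). \tag{5}$$

We apply the dyadic argument of Rademacher and Menshov. Each interval $[l_0,l]$ splits into $O(\log K)$ intervals of the dyadic grid based at $l_0$. By Cauchy–Schwarz, $\max_l(E\zeta^l-E\zeta^{l_0})_i^2$ is at most $O(\log K)$ times the sum of the squared increments of $(E\zeta^l)_i$ over all dyadic intervals in $[l_0,M]$. Sum over $i\in J$. For each of the $O(\log K)$ interval lengths, the bounds (5) telescope. Using (4), we obtain
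$$\sum_{i\in J}\max_{l_0\le l\le M}(E\zeta^l)_i^2=O(\delta^2K\log^2K). \tag{6}$$

Let $B$ be the set of indices for which the maximum in (6) exceeds $\delta\log K$. Applying (6) to subsets of $B$ shows that $|B|=o(K)$. Uniformly for $l_0\le l\le M$ and $i\notin B\cup\Lambda_l$,
$$\Gamma_i^l=U_i-\theta_l+o(1). \tag{7}$$

*Step 3: the selected set and its coefficients.* Let $k\le M$ with $\liminf k/K>0$, and pass to a subsequence on which $|\Lambda_k|/K\to a$. By (4) with a small enough $\epsilon$, and Cauchy–Schwarz, we have $a>0$. Take any $\epsilon<\min(a,1)$, and put
$$u_k=\max\{U_j:j\notin B\cup\Lambda_k\}.$$
The maximizing index was available in every round up to $k$. So (7) gives
$$\{U_i>u_k\}\setminus B\ \subset\ \Lambda_k\ \subset\ \{U_i\ge u_k-o(1)\}\cup B\cup\Lambda_{l_0}.$$
By (A3),
$$a-\epsilon-o(1)\le e^{-u_k}\le a+o(1). \tag{8}$$
Since $\epsilon$ can be arbitrarily small, $\Lambda_k$ differs from $\{U_i>-\log a\}$ in $o(K)$ indices.

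Pass to a further subsequence with $\theta_k\to\theta$. We have $\|(E\zeta^k)_{\Lambda_k}\|^2=o(K)$. By Hölder's inequality and (A3), any $o(K)$ indices contribute $o(K)$ to $\sum_i(U_i-\theta)_+^2$. Therefore (3) gives
$$\sum_i\big(\zeta_i^k-(U_i-\theta)_+\mathbf 1\{U_i>-\log a\}\big)^2=o(K). \tag{9}$$
Both vectors in (9) have $O(K)$ nonzero entries, so their sums differ by $o(K)$. By (4) and (A3),
$$\int_{-\log a}^\infty(u-\theta)_+e^{-u}\,du=1. \tag{10}$$
The left side is strictly decreasing in $\theta$. The solution is $\theta=1-1/a-\log a$ if $a\le1$, and $\theta=0$ if $a\ge1$.

*Step 4: stopping.* Suppose that $T/K\to a<1$ along a subsequence. Step 3 with $k=M$ gives $a>0$ and $\theta<-\log a$. For some $c>0$, at least $cK$ indices satisfy $\theta+c<U_i\le-\log a$. All but $o(K)$ of them lie outside $B\cup\Lambda_T$. By (7) they have positive correlation, which contradicts stopping.

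Suppose instead that $T\ge(1+2b)K$ along a subsequence, where $0<b<1/2$. Take $\epsilon=b/2$. The selected indices are distinct and $|B|=o(K)$, so there is $k=(1+b+o(1))K$ such that the index selected in round $k+1$ is outside $B$. Step 3 gives $\theta=0$. By (7) and (8), the correlation of this index is at most $-\log(1+b/2)+o(1)<0$, which contradicts its selection.

Thus $T/K\to1$, and (9)–(10) give (2). Taking $\alpha=1$ in (2) shows that $\|\zeta^T\|_0\ge(1-o(1))K$, while $\|\zeta^T\|_0\le T$.

Finally, all nonnegative minimizers of a convex quadratic have the same gradient, so all are supported on $\{\Gamma_i^T=0\}$. By (7) and $\theta_T\to0$, this set has at most $(1+o(1))K$ elements. By (A2), $F$ is strictly convex in these coordinates. □

### 3.4. The Largest Scores

Condition (A3) says that the largest scores follow an exponential profile. We verify it by Cramér's change of measure, in a bivariate form that we also need for stability.

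**Lemma 2.** *Let $t\to\infty$ with $t=O(d^{0.15})$ and $K:=n\varphi(t)/t\to\infty$. Let $v,v'\in\mathbb R^{2d}$ be deterministic, orthogonal to the all-ones vector, and have entries $O(\sqrt{\log d/d})$. Suppose that*
$$(Y_i,Z_i)=(\langle S(g_i),v\rangle,\langle S(g_i),v'\rangle)$$
*has identity covariance. If $H$ is continuous almost everywhere and $|H(u,z)|\le C(1+|u|^3)\mathbf 1\{u>u_0\}$ for fixed $C,u_0$, then*
$$\frac1K\sum_{i>r}H\big(t(Y_i-t),Z_i\big)\to\int\mathbb EH(u,N)\,e^{-u}\,du.$$
*The same holds with $v'$ and the second coordinate omitted.*

*Proof.* The pair $(Y,Z)$ is a sum of $d$ independent centered vectors. Each has norm at most $b(1+|G|)$, where $G$ is its underlying normal variable and $b=O(\sqrt{\log d/d})$. Put $\ell=db^3$. Then $tb\to0$ and $t^3\ell\to0$.

Define $Q$ by $dQ/dP=e^{tY}/\mathbb Ee^{tY}$. Under every tilt with parameter in $[0,t]$, the summands remain independent and have third absolute moments $O(b^3)$. Taylor expansion of the cumulant generating function gives $\log\mathbb Ee^{tY}=t^2/2+O(t^3\ell)$. It also shows that under $Q$ the pair has mean $(t,0)+O(t^2\ell)$ and covariance $I+O(t\ell)$.

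We use the following form of the Berry–Esseen theorem (Bentkus, 2005). In fixed dimension, let a sum of independent centered vectors have identity covariance. Then its probability of lying in any convex set differs from the Gaussian probability by at most a constant times the sum of the third absolute moments. After standardization, our error is $O(\ell)=o(1/t)$. For a bounded interval $I_1$ and any interval $I_2$,
$$Q\big(t(Y-t)\in I_1,\ Z\in I_2\big)=\frac{\varphi(0)|I_1|\,P(N\in I_2)+o(1)}t.$$
Also, $Q(t(Y-t)\in I_1)=O(1/t)$ uniformly over unit intervals.

With $u=t(Y-t)$, we have $dP/dQ=(1+o(1))e^{-t^2/2}e^{-u}$. Hence $(n/K)\mathbb EH$ tends to the stated integral, and $(n/K)\mathbb EH^2=O(1)$. The normalized sum has variance $O(1/K)$, so Chebyshev's inequality completes the proof. □

## 4. Stopping Time under Noisy Data

The split input calls for coefficients of total weight one, and the signal atoms can claim weight $W$. If $W>1$, they overshoot the common component, and every background atom becomes negatively correlated with the residual. If $W<1$, the background must supply the rest. Its best atoms each receive weight of order $1/\sqrt{d\log n}$, which suggests a square-root law.

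For $W<1$, define
$$\sigma^2=\Big(\frac12-\frac1\pi\Big)q\Big(1-\sum_{j=1}^rw_j^2\Big)+\frac1{2\pi}\Big(c_0^2+\sum_{j=1}^r(c_j-w_j)^2\Big),\qquad A=\frac{q(1-W)}\sigma.$$
For $W=1$, put $A=0$.

**Theorem 1.** *For either kind of input in Section 3.2:*

*(a) If $W>1$, then whp NOMP stops without selecting a background atom. Moreover, $z_j^T\to(w_j-\tau^*)_+$ for $j\le r$, where $\tau^*>0$ solves*
$$1+(\pi-1)\tau^*=\sum_{j\le r}(w_j-\tau^*)_+.$$

*(b) If $W=1$, then*
$$\frac{T}{2(r+\pi-1)\log n}\to1.$$
*In particular, this holds for noise added after splitting, at every fixed noise level.*

*(c) If $W<1$, then*
$$\frac{T}{A\sqrt{2d\log(n/\sqrt d)}}\to1.$$

*In (b) and (c), whp the signal atoms are selected first and the NNLS solution is unique. Its support has size $(1+o_P(1))T$.*

*Proof.* Put $\eta=\sqrt{\log n/d}$ and $b_i=S(g_i)/\sqrt d$. The mean $\bar a=\mathbb Eb_i$ is a multiple of the all-ones vector, and $\|\bar a\|^2=1/\pi$.

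*Step 1: the signal atoms.* By Bernstein's inequality and a union bound, whp, uniformly in $i\ne j$,
$$\|b_i\|=1+O(\eta),\quad \langle a_i,a_j\rangle=\tfrac1\pi+O(\eta),\quad \langle a_i,x\rangle=\tfrac1\pi+qw_i+O(\eta).$$
Every iterate satisfies $(1/\pi-O(\eta))\|z\|_1^2\le\|Dz\|^2\le\|x\|^2$, so $\|z\|_1=O(1)$. With $\tau=(\|z\|_1-1)/(\pi-1)$, we obtain
$$\langle a_i,x-Dz\rangle=q(w_i-z_i-\tau)+O(\eta). \tag{11}$$

An unselected signal atom thus beats every unselected background atom. Also, every selected atom has $z_i=(w_i-\tau)_++O(\eta)$. Whenever all background coefficients vanish, it follows that
$$1+(\pi-1)\tau=\sum_{j\in\Lambda_l,\ j\le r}(w_j-\tau)_++O(\eta). \tag{12}$$

Let $W>1$. Consider the first time at which NOMP either stops or has selected all signal atoms. Any unselected signal atom then has $w_j-\tau\le O(\eta)$, so (12) holds with the sum over all $j\le r$. By monotonicity, $\tau=\tau^*+O(\eta)$. All background correlations are now negative by (11). This proves (a).

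Let $W\le1$. Then $\tau\le O(\eta)$ in every round. This follows from (12) if all background coefficients vanish. Otherwise it follows from (11), applied to a background atom with positive coefficient, whose correlation is zero. Hence the first $r$ rounds select the signal atoms, and afterwards $z_j\ge w_j-O(\eta)>0$ for all $j\le r$.

The constraints on the signal coefficients are therefore inactive from round $r$ onward. Let $P_0$ project orthogonally onto the complement of the span of the signal atoms. The rest of the run is exactly NOMP, started from zero, on
$$\Big\|P_0\Big(x-\sum_{i>r}z_ia_i\Big)\Big\|^2. \tag{13}$$

*Step 2: the common component.* Let $V=\operatorname{span}(a_1,\dots,a_r,\bar a)$, and define
$$h=\|P_0\bar a\|,\qquad e=P_0\bar a/h,\qquad x^\circ=P_{V^\perp}x.$$
The Gram matrix of $(a_1,\dots,a_r,\bar a)$ is $\operatorname{diag}(q,\dots,q,0)+\mathbf 1\mathbf 1^{\mathsf T}/\pi+O_P(d^{-1/2})$. The inner products of these vectors with $x$ are $1/\pi+qw_j$ and $1/\pi$, with the same error. So the least squares coefficients of $x$ on them are $(w_1,\dots,w_r,1-W)+O_P(d^{-1/2})$. The last coefficient and a Schur complement give
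$$\frac{\langle x,e\rangle}h=1-W+O_P(d^{-1/2}),\qquad \beta:=\frac{h^2}q\to\frac1{r+\pi-1}. \tag{14}$$
It also follows that $\|x^\circ\|_\infty=O(\sqrt{\log d/d})$ whp. The squared norm of $x^\circ$ tends to $q(1-\sum_jw_j^2)>0$ for the first kind of input, and to $\nu^2$ for the second.

For $v=(v^{(1)},v^{(2)})\in\mathbb R^{2d}$, a direct calculation gives
$$\operatorname{Var}\langle S(g_i),v\rangle=\Big(\frac12-\frac1\pi\Big)\|v\|^2+\frac1{2\pi}\|v^{(1)}-v^{(2)}\|^2. \tag{15}$$
Let $\sigma_d^2$ be the right side at $v=x^\circ$. It is bounded above and away from zero whp. When $W<1$, it tends to $\sigma^2$.

Condition on $x$ and the signal atoms, of which the background is independent. For $i>r$, write $P_0a_i=hp_ie+\xi_i$, where
$$p_i=\frac{\langle a_i,e\rangle}h,\qquad \xi_i=\frac{P_{V^\perp}(b_i-\bar a)}{\|b_i\|}.$$
Since $S$ is 1-Lipschitz, Gaussian concentration gives $\max_i\|P_V(b_i-\bar a)\|=O(\eta)$ whp. In particular, $p_i=1+O(\eta)$ uniformly.

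*Step 3: rescaling.* Let $t>0$ be the unique solution of
$$\frac{n\varphi(t)}t=At\sqrt d+(r+\pi-1)t^2=:K. \tag{16}$$
Then $t\to\infty$ and $t^2\le2\log n$. Taking logarithms gives $t^2\sim2\log n$ if $A=0$, and $t^2\sim2\log(n/\sqrt d)$ if $A>0$. Thus $K$ is asymptotic to the denominator in (b) or (c), respectively.

Define
$$\gamma=\frac{\sigma_d}{t\sqrt d},\qquad y_i=\langle a_i,x^\circ\rangle,\qquad U_i=\frac{y_i}\gamma-p_it^2,\qquad \zeta_i=\frac{qz_i}\gamma, \tag{17}$$
and let $q(I+E)$ be the Gram matrix of the $\xi_i$. The objective (13) equals
$$\big(h\langle p,z\rangle-\langle x,e\rangle\big)^2+qz^{\mathsf T}(I+E)z-2\langle y,z\rangle+\|x^\circ\|^2.$$
Multiply by $q/\gamma^2$ and complete the square in $\langle p,\zeta\rangle$. Up to an additive constant, the result is (1) with
$$K'=\frac{q\langle x,e\rangle}{h\sigma_d}\,t\sqrt d+\frac{t^2}\beta.$$

*Step 4: the hypotheses of Lemma 1.* By (14), $K'/K\to1$. When $W=1$, this uses that the first term of $K'$ is only $O_P(t)$. So (A1) holds.

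For a fixed unit vector $s$, the quantity $\|\sum_is_i(b_i-\bar a)\|^2$ is an average of $d$ independent variables with mean $q$ and uniformly bounded subexponential norm. Apply Bernstein's inequality on a $1/4$-net of the unit sphere for each support of size $\lfloor4K\rfloor$. There are at most $(9n)^{4K}$ net points. Whp, every corresponding Gram matrix is therefore within $O(\sqrt K\eta)$ of $qI$.

Projecting out $V$ changes these matrices by $O(K\eta^2)$, and dividing by the norms $\|b_i\|$ changes them by $O(\eta)$. Since $K=O(\sqrt{d\log n})$, (A2) holds with
$$\delta=O(\sqrt K\eta)=O(d^{-1/40}).$$

Finally, put $Y_i=\langle S(g_i),x^\circ\rangle/\sigma_d$. Gaussian concentration gives $\max_i|Y_i|=O(t)$ whp. Hence, uniformly in $i$,
$$U_i=\frac{tY_i}{\|b_i\|}-p_it^2=t(Y_i-t)+O(t^2\eta)=t(Y_i-t)+o(1). \tag{18}$$
Lemma 2 gives (A3).

These hypotheses hold in probability. Every subsequence has a further subsequence on which they hold almost surely, since rational $u$ suffice in (A3). The conclusions of Lemma 1 therefore hold in probability, which proves (b), (c) and the final assertions. □

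Part (a) tolerates a great deal of noise. Since $\kappa$ is convex and $\kappa'(0)=1/2$, we have $w_j\ge c_j/(2q)$. Suppose that $r\ge2$ equal coefficients together carry at least a fraction $1.86/r$ of the energy. Then $W>1$, and whp NOMP selects exactly the $r$ signal atoms and stops, without knowing $r$ or the noise level. By (b), any fixed amount of noise added *after* splitting instead produces an unbounded number of spurious atoms.

For $r=0$, we have $\sigma\approx0.532$ and $A\sqrt2\approx1.81$.

## 5. NOMP as a Soft-Threshold Encoder

In the square-root regime, the interactions between background atoms reduce to a common threshold. We can compute that threshold directly.

Let $W<1$. Keep the $k$ background atoms with the largest scores $y_i=\langle a_i,x^\circ\rangle$, and give them the coefficients
$$\hat z_i=(y_i-\hat\tau)_+/q,\qquad\text{where }\hat\tau\text{ is chosen so that }\sum_i\hat z_i=1-W.$$
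Set the other coefficients to zero. Write $z^k_{\rm bg}$ for the background part of the NOMP code.

**Theorem 2.** *Let $W<1$, let $K$ be given by (16), and suppose that $\min(k/K,1)\to\alpha>0$. Then*
$$\|z^k_{\rm bg}-\hat z\|/\|\hat z\|\to0.$$

*Proof.* Use the scaling (17). Since $y_i/\gamma=U_i+t^2+o(1)$ uniformly, the vector $\hat\zeta=q\hat z/\gamma$ has entries $(U_i-\hat\theta+o(1))_+$ on the retained set, for some $\hat\theta$. Its sum is $q(1-W)/\gamma=(1+o(1))K$.

Pass to a subsequence on which (A3) holds almost surely and $k/K\to a\in(0,\infty]$. For any fixed threshold $\theta$ in place of $\hat\theta$, the sum of the entries divided by $K$ tends to the left side of (10). By monotonicity, $\hat\theta$ tends to the solution of (10). Then (A3) gives $\sum_i(\hat\zeta_i-f_\alpha(U_i))^2=o(K)$. The claim follows from (2) and
$$\frac1K\sum_if_\alpha(U_i)^2\to\int f_\alpha(u)^2e^{-u}\,du=\alpha+\frac1\alpha. \tag{19}$$
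□

For $r=0$, the vector $x^\circ$ is just $x$ with its mean subtracted. NOMP without a budget is then asymptotically the encoder $(D^{\mathsf T}x^\circ-\hat\tau)_+/q$, with the threshold set so that the code sums to one.

## 6. Stability as a Function of the Budget

The function $f_\alpha$ jumps by $1/\alpha-1$ at the edge of its support. If the budget cuts the run short, an atom can therefore enter or leave the code with a sizeable coefficient. At the natural stopping time the jump is zero. We now compute the effect on the two measures used by Lin and Kung, the normalized correlation and the error between codes.

Take $r=0$, and let $\tilde g$ be a further independent standard Gaussian vector. Let $z$ and $z'$ be the NOMP codes, with budget $k$, of
$$x=S(g_0)/\sqrt d,\qquad x'=S(g_0\cos\varepsilon+\tilde g\sin\varepsilon)/\sqrt d.$$

**Theorem 3.** *Suppose that $\min(k/K,1)\to\alpha>0$ and $\varepsilon\sqrt{q\log(n/\sqrt d)}/\sigma\to\lambda\in(0,\infty)$. Then*
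$$\frac{\langle z,z'\rangle}{\|z\|\|z'\|}\to R(\alpha,\lambda):=2\bar\Phi\Big(\frac\lambda2\Big)+\frac{2\alpha}{1+\alpha^2}\Big[\lambda\varphi\Big(\frac\lambda2\Big)-\frac{\lambda^2}2\bar\Phi\Big(\frac\lambda2\Big)\Big],$$
$$K\|z-z'\|^2\to2\Big(\alpha+\frac1\alpha\Big)\big(1-R(\alpha,\lambda)\big).$$
*On $0<\alpha\le1$, the first limit is strictly increasing and the second is strictly decreasing.*

*Proof.* Both inputs have the law treated in Section 4. Use primes for quantities belonging to $x'$, and let $\rho$ be the correlation of $Y_i$ and $Y_i'$ given the inputs.

We have $\sigma_d,\sigma_d'=\sigma+O_P(d^{-1/2})$ and $\|(x^\circ-x'^\circ)-(x-x')\|=O_P(d^{-1/2})$, while $\varepsilon^2\gg d^{-1/2}$. Apply (15) to $x^\circ-x'^\circ$:
$$2\sigma_d\sigma_d'(1-\rho)=\Big(1-\frac2\pi\Big)\big(1-\kappa(\cos\varepsilon)\big)+\frac{1-\cos\varepsilon}\pi+O_P(d^{-1/2}).$$
Since $\kappa'(1)=1$, the right side is $(1+o_P(1))q\varepsilon^2/2$. Hence $t^2(1-\rho)\to\lambda^2/2$.

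Put $Z_i=(Y_i'-\rho Y_i)/\sqrt{1-\rho^2}$. Whp, $\|x^\circ-x'^\circ\|_\infty=O(\varepsilon\sqrt{\log d/d})$. The coefficient vector of $Z_i$ therefore has entries $O(\sqrt{\log d/d})$, and Lemma 2 applies to $(Y_i,Z_i)$. By (18),
$$U_i'=\rho U_i+t\sqrt{1-\rho^2}\,Z_i-t^2(1-\rho)+o(1).$$
Writing $X=\lambda N-\lambda^2/2$, we conclude that
$$\frac1K\sum_if_\alpha(U_i)f_\alpha(U_i')\to\mathbb E\int f_\alpha(u)f_\alpha(u+X)e^{-u}\,du. \tag{20}$$
For $f_\alpha$ truncated at a fixed height, this is weak convergence from Lemma 2. Cauchy–Schwarz and the third-moment bounds for $U$ and $U'$ remove the truncation.

For $X\ge0$, the inner integral in (20) equals $\alpha+1/\alpha+X$. For $X<0$, it equals $e^X(\alpha+1/\alpha-X)$. The density $\psi$ of $X$ satisfies $e^s\psi(s)=\psi(-s)$, so the two cases contribute equally. The limit is
$$2(\alpha+1/\alpha)P(X>0)+2\,\mathbb EX_+.$$
Here $P(X>0)=\bar\Phi(\lambda/2)$, and $\mathbb EX_+$ is the bracket in the definition of $R$.

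Both formulas now follow from (2), (19), and $\gamma/q\sim\gamma'/q\sim1/K$. Monotonicity holds because $\mathbb EX_+>0$ and $\alpha+1/\alpha$ decreases on $(0,1]$, while $R<1$ by Cauchy–Schwarz. □

*Table 1.* Values of the limiting correlation $R(\alpha,\lambda)$.

| Budget / stopping time | $\lambda=0.5$ | $\lambda=1$ | $\lambda=1.5$ | $\lambda=2$ |
|---|---|---|---|---|
| 0.1 | 0.83 | 0.66 | 0.49 | 0.35 |
| 0.5 | 0.92 | 0.78 | 0.61 | 0.45 |
| 1 or more | 0.95 | 0.81 | 0.65 | 0.48 |

For small perturbations,
$$1-R(\alpha,\lambda)=\frac{(1-\alpha)^2}{1+\alpha^2}\cdot\frac\lambda{\sqrt{2\pi}}+\frac{\alpha\lambda^2}{2(1+\alpha^2)}+O(\lambda^3).$$
The loss of correlation is linear in $\lambda$ for every $\alpha<1$, and quadratic for $\alpha=1$. Letting NOMP stop by itself thus changes the order of its sensitivity.

## 7. Conclusion

On a sign-split Gaussian dictionary, NOMP chooses its own sparsity, and we have determined that choice to leading order. The same analysis identifies the code as a soft-threshold code and proves, in this model, the gain in stability that Lin and Kung observed for larger budgets.

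The results are asymptotic. They assume a fixed number of signal atoms, exact NNLS updates and $n\le\exp(d^{0.3})$, and we have not analyzed dictionaries learned by K-means. Lemma 1 uses no randomness, so it applies to any family of learned dictionaries and inputs for which its three hypotheses can be established.
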